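# The Exact Number of Convex Programs Needed to Handle the Product of Two Affine Fractional Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many convex sets are needed to cover the feasible domain of a program with a constraint on the product of two affine fractional functions with positive denominators, when the constraint may be violated by ε. This number is shown to equal the largest number of feasible points such that the segment between any two of them violates the constraint by more than ε. For ε > 0 it is also the exact worst-case number of quasiconvex subproblems required by a deterministic algorithm which accesses the convex constraints only through such subproblems. For positive numerators we find its asymptotic constant on every compact convex set. When, in addition, the prior information consists of bounds on two ratios, we obtain a closed formula and an explicit algorithm attaining it.

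**Key words:** Product of two fractional functions, global optimization, convex covering, min–max theorem, optimal algorithm.

## 1. Introduction

Many methods of global optimization replace a nonconvex set by finitely many convex ones and solve a program over each. The number of these sets largely determines the cost of the method, but it is seldom known exactly.

In [17] Muu, Tam and Schaible studied the problems

$$\min\Big\{g(x):=\frac{f_1(x)}{f_2(x)}\frac{f_3(x)}{f_4(x)} : x\in D\Big\},\tag{P}$$

$$\min\Big\{\frac{f_5(x)}{f_6(x)} : x\in D,\ g(x)\le\gamma\Big\},\tag{P$_1$}$$

where $D$ is compact and convex, the $f_i$ are affine, and the denominators are positive. They pointed out that the feasible domain of (P$_1$) can be nonconvex and disconnected, and they divided it adaptively into slabs $t_1\le f_1/f_2\le t_2$. How many pieces are really necessary if convex sets of any shape are allowed, and how much can adaptivity save?

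In this paper we answer both questions exactly. Call two points of a set *invisible* to each other if the segment joining them leaves the set. Pairwise invisible points need different convex pieces. We show that for a constraint on $g$ this obvious lower bound is always attained (Section 2), and that adaptivity does not save a single subproblem in the worst case (Section 3).

Suppose further that $f_1,\dots,f_4$ are positive, and that we know only that $\log(f_1/f_2)$ and $\log(f_1/f_4)$ lie in given intervals of lengths $L_1$ and $L_2$. Then the best factor which $k$ subproblems can guarantee for (P), over all such instances, is

$$\lambda_k=\cosh^2\frac{L_1+L_2}{4k}\Big/\cosh^2\frac{L_1-L_2}{4k}.\tag{1}$$

An algorithm attaining it is given in Section 4. Section 5 treats arbitrary compact convex sets, again for positive functions. Throughout we count subproblems, not arithmetic operations.

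The approximation schemes of Depetrini and Locatelli [4] and of Mittal and Schulz [14] use grids whose size grows at least like $1/\varepsilon$. The order $\varepsilon^{-1/2}$ is familiar from the work of Vavasis [20] on quadratic programs with one negative eigenvalue. Piece counts for piecewise linear approximation are studied in [1, 10]. Invisible points give lower bounds for integer formulations in [6, 9]. For general closed planar sets the covering number can exceed the number of pairwise invisible points [19], although it is bounded by a polynomial in that number [11]. To our knowledge, neither the equality proved here nor the exact complexities derived from it have appeared before.

Several ideas are borrowed. Covering problems for orthogonal polygons were solved through perfect graphs in [15]. Our partial order comes from the causal structure of anti-de Sitter space [12], and similar spherical coordinates describe convex sets avoiding a quadric in [16]. Sukharev [18] proved that adaptivity does not help in worst-case Lipschitz minimization.

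## 2. Covering the Feasible Domain by Convex Sets

Let $\Omega\subset R^n$ be a convex set on which $f_2,f_4,f_6$ are positive, and put
$$X_c:=\{x\in\Omega: g(x)\le c\}.$$
For $A\subset X\subset R^n$, let $\operatorname{cov}(A,X)$ be the least number of convex subsets of $X$ covering $A$. Let $\operatorname{inv}(A,X)$ be the supremum of the sizes of finite subsets of $A$ whose points are pairwise invisible in $X$. Both numbers may be $\infty$, and clearly $\operatorname{inv}\le\operatorname{cov}$. We are mainly interested in

$$N(\varepsilon):=\operatorname{cov}(X_\gamma,X_{\gamma+\varepsilon}).$$

Let $q$ be a quadratic function and $B$ the symmetric biaffine function with $B(x,x)=q(x)$. At the point $(x+\xi y)/(1+\xi)$, $\xi>0$, the function $q$ has the sign of $q(x)+2\xi B(x,y)+\xi^2q(y)$. Hence two points of $\{q\le0\}$ are invisible in this set if and only if

$$B(x,y)>\sqrt{q(x)q(y)}.\tag{2}$$

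**LEMMA 1.** *Let $q=|w|^2-u^2-v^2$, where $u,v:R^n\to R$ and $w:R^n\to R^d$ are affine and $u>0$ on $\Omega$. Let $X=\{x\in\Omega:q(x)\le0\}$. Then $\operatorname{cov}(A,X)=\operatorname{inv}(A,X)$ for every $A\subset X$.*

*Proof.* We first show that invisibility is comparability in a partial order. For $x\in X$ put

$$\rho(x):=\sqrt{u(x)^2+v(x)^2},\quad \tau(x):=\arctan\frac{v(x)}{u(x)},\quad P^\pm(x):=\frac{\big(w(x),\pm\sqrt{-q(x)}\big)}{\rho(x)}.$$

The $P^\pm(x)$ are unit vectors. Let $\delta(x,y)\in[0,\pi]$ be the angle between $P^+(x)$ and $P^-(y)$. It is symmetric in $x,y$, and

$$\frac{B(x,y)-\sqrt{q(x)q(y)}}{\rho(x)\rho(y)}=\cos\delta(x,y)-\cos(\tau(y)-\tau(x)).$$

Since $|\tau(y)-\tau(x)|<\pi$, it follows from (2) that $x,y$ are invisible exactly when $|\tau(y)-\tau(x)|>\delta(x,y)$. Write $x\prec y$ if $\tau(y)-\tau(x)>\delta(x,y)$.

The last coordinates of $P^+(x)$ and $P^+(y)$ are nonnegative, so the angle between these vectors is at most $\delta(x,y)$. The triangle inequality on the sphere gives

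$$\delta(x,z)\le\angle(P^+(x),P^+(y))+\angle(P^+(y),P^-(z))\le\delta(x,y)+\delta(y,z).$$

Thus $\prec$ is transitive, and it is irreflexive because $\delta\ge0$. Its chains are precisely the sets of pairwise invisible points.

Next we show that the convex hull of an antichain lies in $X$, by the slicing argument underlying parametric methods such as [7]. Let $x$ belong to the convex hull $Q$ of finitely many points of the antichain. Put $\kappa=v(x)/u(x)$ and $H=\{y: v(y)=\kappa u(y)\}$. Every vertex of $Q\cap H$ is a vertex of $Q$ or lies on an edge of $Q$. It therefore belongs to $X$, since the vertices of $Q$ are pairwise visible. But

$$X\cap H=\{y\in\Omega\cap H:|w(y)|\le\sqrt{1+\kappa^2}\,u(y)\}$$

is convex. Hence $Q\cap H\subset X$, and $x\in X$.

Finally, let $k=\operatorname{inv}(A,X)$ be finite. Following Mirsky [13], let $A_j$ consist of those $x\in A$ for which a longest chain in $A$ ending at $x$ has $j$ elements. Then $A_1,\dots,A_k$ are antichains covering $A$, and their convex hulls lie in $X$. ∎

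**THEOREM 1.** *(i) For every real $c$ and every $A\subset X_c$ we have $\operatorname{cov}(A,X_c)=\operatorname{inv}(A,X_c)$. No assumption on the signs of $f_1,f_3$ is needed.*

*(ii) Let $q$ be a quadratic function on $R^n$ taking some positive value, and let $X=\{q\le0\}$. Then $\operatorname{cov}(A,X)=\operatorname{inv}(A,X)$ for all bounded $A\subset X$ if and only if the Hessian of $q$ has at most one negative eigenvalue.*

*Proof.* (i) The set $X_c$ is defined in $\Omega$ by $q:=f_1f_3-cf_2f_4\le0$. Put
$$a_\pm=\frac{f_1\pm f_3}{2},\qquad b_\pm=\sqrt{|c|}\,\frac{f_2\pm f_4}{2}.$$
If $c>0$, apply Lemma 1 with $u=b_+$, $v=a_-$, $w=(a_+,b_-)$. If $c=0$, take $u=1$, $v=a_-$, $w=(a_+,1)$.

If $c<0$, then $q>0$ at every point of $\Omega$ where $f_1=f_3$. So $X_c$ splits into two parts, lying in $\Omega_\pm=\{x\in\Omega:\pm a_-(x)>0\}$, and points in different parts are invisible to each other. Both cov and inv are therefore sums over the two parts. On $\Omega_\pm$ Lemma 1 applies with $u=\pm a_-$, $v=b_-$, $w=(a_+,b_+)$.

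(ii) If there is at most one negative eigenvalue, then $q=|w_0|^2-v^2+l$ with $w_0,v,l$ affine. Apply Lemma 1 on the convex hull of $A$ with

$$u=\tfrac12(M-l/M),\qquad w=\big(w_0,\tfrac12(M+l/M)\big),$$

where $M$ is so large that $u>0$ there.

Otherwise, through a point where $q>0$ there passes a plane on which $q$ is strictly concave. In this plane $\{q>0\}$ is the interior of an ellipse. The vertices of a circumscribed triangle form a set $A$ with $\operatorname{inv}=1$ and $\operatorname{cov}=2$. ∎

**REMARKS.** (1) Take $\Omega=D$ and $A=X_\gamma$. Then (i) says that the feasible domain of (P$_1$) is a union of $k$ convex sets if and only if it does not contain $k+1$ pairwise invisible points.

(2) The equality fails for three factors, even with constant denominators. In the set $\{x>0:x_1x_2x_3\le1/27\}$ the three permutations of $(1,1/27,1/27)$ are pairwise visible, but their centroid lies outside the set.

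## 3. The Number of Subproblems Required by an Arbitrary Algorithm

We now regard $\Omega$ as prior information. An algorithm knows $\Omega$, $\gamma$ and the $f_i$, but not the nonempty compact convex set $D\subset\Omega$. It learns about $D$ through *subproblems*: it names a lower semicontinuous quasiconvex function $\phi:\Omega\to R\cup\{+\infty\}$ and receives an arbitrary minimizer of $\phi$ over $D$. The function may depend on all earlier answers.

Additional convex constraints are expressed by the value $+\infty$. In particular, the linear fractional programs solved in [17] are subproblems in this sense.

Let $f_*$ denote the optimal value, with $f_*=+\infty$ for an infeasible problem. As in [17], an *ε-solution* of (P$_1$) is a point $x\in D$ with $g(x)\le\gamma+\varepsilon$ and $f_5(x)/f_6(x)\le f_*$. An algorithm *ε-solves* (P$_1$) if it returns such a point or correctly reports infeasibility.

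The next lemma turns invisible points into a hiding set in the sense of [6].

**LEMMA 2.** *Let $c>\gamma$ and $k\ge1$, and let $z_0,\dots,z_k\in X_\gamma$ be pairwise invisible in $X_c$. For every deterministic algorithm using at most $k$ subproblems there are polytopes $D_*\subset D'\subset\Omega$ on which it can receive identical answers, such that $g>c$ on $D_*$ and $D'\cap X_\gamma\ne\emptyset$.*

*Proof.* Let $q=f_1f_3-cf_2f_4$. Then $q(z_i)<0$, and we put $\mu_i=|q(z_i)|^{-1/2}$. By (2), the number $\mu_i\mu_jB(z_i,z_j)$ exceeds $1$ if $i\neq j$, and it equals $-1$ if $i=j$. Define

$$y_{ij}:=\frac{\mu_iz_i+\mu_jz_j}{\mu_i+\mu_j}\ \ (i\ne j),\qquad D_*:=\operatorname{conv}\{y_{ij}\},\qquad D_i:=\operatorname{conv}(D_*\cup\{z_i\}).$$

Each $B(y_{ij},y_{i'j'})$ is a positive multiple of a sum of four of the above numbers, at most two of which equal $-1$. Hence it is positive. By biaffinity $q>0$, that is $g>c$, on $D_*$.

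A convex set $C$ disjoint from $D_*$ meets at most one $D_i$. To see this, suppose that $C$ contains $\xi z_i+(1-\xi)d$ and $\xi'z_j+(1-\xi')d'$, where $i\ne j$ and $d,d'\in D_*$. Necessarily $\xi,\xi'>0$. The convex combination of these two points with weights proportional to $\mu_i/\xi$ and $\mu_j/\xi'$ is a convex combination of $y_{ij},d,d'$. It lies in $C\cap D_*$, a contradiction.

Now run the algorithm on $D_*$. If $x$ is the answer to a subproblem $\phi$, then $\{\phi<\phi(x)\}$ is convex and disjoint from $D_*$. So $x$ is also a correct answer for all but at most one of $D_0,\dots,D_k$. After $k$ subproblems some $D_i$ is consistent with all the answers, and we take $D'=D_i$. ∎

**THEOREM 2.** *Let $\varepsilon>0$ and let $\Omega$ contain more than one point. The least number of subproblems with which a deterministic algorithm ε-solves (P$_1$) for every nonempty compact convex $D\subset\Omega$ is $N(\varepsilon)$. If this number is finite, it is attained by subproblems chosen in advance.*

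*Proof.* Let $C_1,\dots,C_N\subset X_{\gamma+\varepsilon}$ be convex sets covering $X_\gamma$. Taking closures in $\Omega$, we may assume that they are relatively closed. Minimize $f_5/f_6$ over each $D\cap C_j$. If all these sets are empty, then (P$_1$) is infeasible. Otherwise the best minimizer is an ε-solution.

Conversely, let $1\le k<N(\varepsilon)$. By Theorem 1 there are $k+1$ points of $X_\gamma$ pairwise invisible in $X_{\gamma+\varepsilon}$. Apply Lemma 2 with $c=\gamma+\varepsilon$. On $D_*$ the only correct output is "infeasible", and on $D'$ this output is wrong. So $k$ subproblems do not suffice.

If $k=0<N(\varepsilon)$, the instance $D=\{z\}$ with $z\in X_\gamma$ forces the output $z$. This output is wrong for any other singleton. ∎

## 4. An Optimal Algorithm for Positive Functions with Bounded Ratios

From now on $f_1,\dots,f_4$ are positive on $\Omega$, and $\gamma>0$. Put

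$$\psi(x):=\Big(\log\frac{f_1(x)}{f_2(x)},\ \log\frac{f_1(x)}{f_4(x)}\Big),\qquad \ell(a,b):=2\log\frac{\cosh\frac{a+b}4}{\cosh\frac{a-b}4}.$$

The function $\ell$ vanishes on the axes, satisfies $\ell(-a,-b)=\ell(a,b)$, and has mixed derivative
$$\tfrac18\Big(\operatorname{sech}^2\tfrac{a+b}4+\operatorname{sech}^2\tfrac{a-b}4\Big).$$
Hence $\ell$ has the sign of $ab$. For $a,b>0$ it increases in each variable, and

$$\frac{ab}4\operatorname{sech}^2\frac{a+b}4\le\ell(a,b)\le\frac{ab}4.\tag{3}$$

**LEMMA 3.** *Let $x,y\in X_\gamma$ and $(a,b)=\psi(y)-\psi(x)$. The maximum of $g$ on $[x,y]$ is at most $\gamma\max\{1,e^{\ell(a,b)}\}$, with equality if $g(x)=g(y)=\gamma$.*

*Proof.* The maximum depends only on the vectors $F=(f_i(x))_{i\le4}$ and $F'=(f_i(y))_{i\le4}$. Increasing their third coordinates preserves $(a,b)$ and increases $g$ along the segment. So we may assume that both end values equal $\gamma$.

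Multiplying $F'$ by a positive number only changes the parametrization of the segment. We may therefore also assume $F_2'F_4'=F_2F_4$. The quotients $F_i'/F_i$ are then
$$e^{(a+b)/2},\quad e^{(b-a)/2},\quad e^{-(a+b)/2},\quad e^{(a-b)/2}.$$
The value of the product at $F+\xi F'$, $\xi>0$, is

$$\gamma\,\frac{\xi+\xi^{-1}+2\cosh\frac{a+b}2}{\xi+\xi^{-1}+2\cosh\frac{a-b}2}.$$

This is monotone in $\xi+\xi^{-1}$. It equals $\gamma e^{\ell(a,b)}$ at $\xi=1$ and tends to $\gamma$ as $\xi\to\infty$. ∎

For the rest of this section let $t_0,s_0,L_1,L_2>0$ and

$$\Omega=\Big\{x: f_1,\dots,f_4>0,\ \ t_0\le\frac{f_1}{f_2}\le t_0e^{L_1},\ \ s_0\le\frac{f_1}{f_4}\le s_0e^{L_2}\Big\}.\tag{4}$$

For a given $D$, such bounds can be obtained from four linear fractional programs. The following method uses $k\ge1$ subproblems.

**ALGORITHM 1**

*Initialization.* Put $a=L_1/k$, $b=L_2/k$ and

$$\alpha:=\frac{\sinh(b/2)}{\sinh((a+b)/2)},\qquad \beta:=\frac{\sinh(a/2)}{\sinh((a+b)/2)},\qquad \theta:=\frac{\alpha}{\alpha+\beta},$$

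$$m:=\theta^\theta(1-\theta)^{1-\theta},\qquad G:=\alpha^\theta\beta^{1-\theta},\qquad h:=\theta a+(1-\theta)b.$$

*Step j* $(j=1,\dots,k)$. Put $c_j:=t_0^\theta s_0^{1-\theta}e^{(j-1/2)h}/G$. Let $\phi_j(x)$ be the least $\zeta\ge0$ for which there exist $p\in[0,f_2(x)]$ and $r\in[0,f_4(x)]$ with

$$f_1(x)\le c_j\,p^\theta r^{1-\theta},\qquad c_jm^2f_3(x)\le\zeta\,(f_2(x)-p)^{1-\theta}(f_4(x)-r)^\theta.\tag{5}$$

If there is no such $\zeta$, let $\phi_j(x)=+\infty$.

(a) For Problem (P), minimize $\phi_j$ over $D$.

(b) For Problem (P$_1$), minimize $f_5/f_6$ over $\{x\in D:\phi_j(x)\le\lambda_k\gamma\}$, with $\lambda_k$ given by (1).

*Termination.* Return the point found which has the least objective value in the original problem. In case (b), report infeasibility if all $k$ programs are infeasible.

**REMARKS.** (1) For fixed $\zeta$, the system (5) defines a closed convex set of triples $(x,p,r)$, and $p,r$ range over compact intervals. Hence $\phi_j$ is quasiconvex and lower semicontinuous on $\Omega$.

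(2) After the transformation of Charnes and Cooper [3], each step is one convex program with two additional variables and two power cone constraints. In case (a) one minimizes the homogenized $f_3$ subject to the last geometric mean in (5) being at least $1$.

(3) For $\theta=1/2$, eliminating $p,r$ gives a constraint of the form $\xi f_1+f_3/\xi\le C\sqrt{f_2f_4}$. This is a fractional version of the parametrization of products used in [8]. The splitting of $f_2,f_4$ between two geometric means is modelled on the certificates of [2].

**THEOREM 3.** *Let $\Omega$ be given by (4), and let $D\subset\Omega$.*

*(i) For (P), Algorithm 1 returns $x\in D$ with $g(x)\le\lambda_kf_*$. It ε-solves (P$_1$) with $\varepsilon=(\lambda_k-1)\gamma$.*

*(ii) Suppose that $x\mapsto(f_1(x),\dots,f_4(x))$ maps $R^n$ onto $R^4$. Then no deterministic algorithm with $k$ subproblems guarantees, for all $D$, a smaller factor for (P) or a smaller ε for (P$_1$). In particular, for $\varepsilon>0$,*

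$$N(\varepsilon)=\min\{k\ge1:\lambda_k\le1+\varepsilon/\gamma\}.$$

*Proof.* (i) It suffices to show that

$$g\le\min_j\phi_j\le\lambda_kg\quad\text{on }\Omega.\tag{6}$$

Indeed, (6) gives the assertion for (P) at once. It also shows that the sets $\{\phi_j\le\lambda_k\gamma\}$ cover $X_\gamma$ and lie in $X_{\lambda_k\gamma}$, which gives the assertion for (P$_1$).

The weighted arithmetic–geometric mean inequality yields
$$p^\theta(f_2-p)^{1-\theta}\le mf_2,\qquad r^{1-\theta}(f_4-r)^\theta\le mf_4.$$
Multiplying the two inequalities in (5), we obtain $g(x)\le\zeta$. This is the first half of (6).

For the second half, note that

$$\alpha+\beta=\frac{\cosh((a-b)/4)}{\cosh((a+b)/4)}=\lambda_k^{-1/2}.$$

Since $G=m(\alpha+\beta)$, we have $\lambda_kG^2=m^2$. The convex function $\nu\mapsto\alpha e^{\nu a}+\beta e^{-\nu b}$ equals $1$ at $\nu=\pm1/2$. Hence

$$\alpha e^{\nu a}+\beta e^{-\nu b}\le1\qquad(|\nu|\le1/2).\tag{7}$$

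Fix $x\in\Omega$ and let $U=f_1/(f_2^\theta f_4^{1-\theta})$. By (4), $U$ lies between $t_0^\theta s_0^{1-\theta}$ and $t_0^\theta s_0^{1-\theta}e^{kh}$. So $U=c_jGe^{\nu h}$ for some $j$ and some $|\nu|\le1/2$. Take

$$p=\alpha e^{\nu a}f_2,\qquad r=\beta e^{\nu b}f_4.$$

The first inequality in (5) then holds with equality. Applying (7) to $\nu$ and $-\nu$ gives $f_2-p\ge\beta e^{-\nu b}f_2$ and $f_4-r\ge\alpha e^{-\nu a}f_4$. Therefore

$$\lambda_kg\,(f_2-p)^{1-\theta}(f_4-r)^\theta\ge\lambda_kg\,Ge^{-\nu h}f_2^{1-\theta}f_4^\theta=\lambda_kGe^{-\nu h}Uf_3=c_jm^2f_3.$$

Thus $\phi_j(x)\le\lambda_kg(x)$, and (6) is proved.

(ii) By surjectivity there are $z_0,\dots,z_k\in\Omega$ with

$$g(z_i)=\gamma,\qquad\psi(z_i)=(\log t_0+ia,\ \log s_0+ib).$$

Let $1<\lambda<\lambda_k=e^{\ell(a,b)}$. By Lemma 3 and the monotonicity of $\ell$, these points are pairwise invisible in $X_{\lambda\gamma}$. Hence $N((\lambda-1)\gamma)>k$. Together with (i) and Theorem 2, this proves the assertions about (P$_1$) and $N$.

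For (P), apply Lemma 2 with $c=\lambda\gamma$. The output on $D_*$ must belong to $D_*$, so it has $g>\lambda\gamma$. The same output can occur on $D'$, where $f_*\le\gamma$. So the factor $\lambda$ is not guaranteed. ∎

**REMARK.** As $L_2\to\infty$, $\lambda_k$ increases to $e^{L_1/k}$. This factor is attained by the bounding programs of [17] on $k$ slabs of equal logarithmic length. So, under the hypothesis of (ii), slabs are exactly optimal when only the range of $f_1/f_2$ is known. Once the range of $f_1/f_4$ is known as well, (3) shows that the optimal logarithmic error drops from $L_1/k$ to at most $L_1L_2/(4k^2)$.

## 5. The Number of Pieces for an Arbitrary Compact Convex Set

Now let $\Omega$ be any nonempty compact convex set on which $f_1,\dots,f_4$ are positive. One may take $\Omega=D$. Put

$$S:=\{\psi(x):x\in\Omega,\ g(x)=\gamma\},$$

and let $J$ be the range of $\psi_1+\psi_2$ on $\Omega$. An *increasing curve* is a map $\Gamma:J\to R^2$ with nondecreasing components such that $\Gamma_1(\xi)+\Gamma_2(\xi)=\xi$. Its components are 1-Lipschitz. Define

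$$\mathcal L:=\sup_\Gamma\int_{\Gamma^{-1}(S)}\sqrt{\Gamma_1'\Gamma_2'}\;d\xi.$$

A functional of the same type governs longest increasing subsequences of random points [5].

**THEOREM 4.** *Under these assumptions, and for $\gamma>0$,*
$$\lim_{\varepsilon\downarrow0}\sqrt\varepsilon\,N(\varepsilon)=\tfrac12\sqrt\gamma\,\mathcal L.$$

*Proof.* Put $\eta=\log(1+\varepsilon/\gamma)$. We must show that $2\sqrt\eta\,N\to\mathcal L$.

*Lower bound.* Fix $\delta>0$ and an increasing curve $\Gamma$. Let $\mu$ be the measure with density $\sqrt{\Gamma_1'\Gamma_2'}$ on $\Gamma^{-1}(S)$. It has no atoms, and its support lies in the closed set $\Gamma^{-1}(S)$. We may assume $\mu(J)>0$.

Put $\kappa=2\sqrt\eta\,(1+\delta)\cosh(\delta/4)$. Choose at least $\mu(J)/\kappa$ points $\xi_1<\xi_2<\cdots$ in the support, with $\mu([\xi_i,\xi_{i+1}])=\kappa$. By the Cauchy–Schwarz inequality, the increment $(a,b)$ of $\Gamma$ on each of these intervals satisfies $ab\ge\kappa^2$. If the interval has length at most $\delta$, then (3) gives $\ell(a,b)>\eta$. At most $|J|/\delta$ of the intervals are longer.

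For the left endpoint $\xi_i$ of each short interval, choose $z_i\in\Omega$ with $g(z_i)=\gamma$ and $\psi(z_i)=\Gamma(\xi_i)$. By Lemma 3 and the monotonicity of $\ell$, these points are pairwise invisible in $X_{\gamma+\varepsilon}$. Hence

$$N\ge\mu(J)/\kappa-1-|J|/\delta.$$

Letting $\varepsilon\to0$ and then $\delta\to0$, and taking the supremum over $\Gamma$, we obtain $\liminf2\sqrt\eta\,N\ge\mathcal L$.

*Upper bound.* By compactness $N$ is finite. Consider a sequence $\varepsilon\to0$ realizing the upper limit; we may assume $N\ge2$ along it. By Theorem 1 there are $N$ points of $X_\gamma$ pairwise invisible in $X_{\gamma+\varepsilon}$. By Lemma 3 and (3), the difference $(a,b)$ of the images under $\psi$ of any two of them satisfies $ab>4\eta$.

The images can thus be ordered so that both coordinates increase. Join consecutive images by segments, and extend the polygon horizontally to an increasing curve $\Gamma^\varepsilon$. Each of the $N-1$ segments contributes $\sqrt{ab}>2\sqrt\eta$ to the integral of $\sqrt{(\Gamma^\varepsilon_1)'(\Gamma^\varepsilon_2)'}$.

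Between two invisible points there is a point with $g=\gamma$. Affine fractional functions are monotone along segments, so the axis-parallel rectangle spanned by two consecutive images meets $S$. Consequently each segment of the polygon with $a+b\le\delta$ lies within distance $\delta$ of $S$. At most $|J|/\delta$ segments have $a+b>\delta$.

Passing to a subsequence, we may assume that $\Gamma^\varepsilon$ converges uniformly to an increasing curve $\Gamma$. The derivatives then converge weakly in $L^2(J)$. Let $E_\delta=\{\xi:\operatorname{dist}(\Gamma(\xi),S)\le2\delta\}$. For small $\varepsilon$,

$$2\sqrt\eta\,(N-1-|J|/\delta)\le\int_{E_\delta}\sqrt{(\Gamma^\varepsilon_1)'(\Gamma^\varepsilon_2)'}\;d\xi.$$

The functional $y\mapsto\int_{E_\delta}\sqrt{y(1-y)}$ is concave and norm continuous on $\{y\in L^2(J):0\le y\le1\}$. Hence it is weakly upper semicontinuous, and

$$\limsup2\sqrt\eta\,N\le\int_{E_\delta}\sqrt{\Gamma_1'\Gamma_2'}\;d\xi.$$

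As $\delta\downarrow0$, the sets $E_\delta$ decrease to $\Gamma^{-1}(S)$. The limit of the right side is therefore at most $\mathcal L$. ∎

## 6. Numerical Illustration

Table I gives the number of subproblems needed to guarantee the factor $\exp(10^{-5})$ for (P) in the setting of Theorem 3(ii). The entries are evaluations of the formulas above, not computer runs. They are worst-case numbers, and an adaptive method may need far fewer subproblems on a particular instance.

**TABLE I.**

| $e^{L_1}$ | $e^{L_2}$ | SLAB | OPT |
|---|---|---|---|
| 2 | 2 | 69315 | 110 |
| 10 | 10 | 230259 | 365 |
| 10 | 100 | 230259 | 515 |
| 100 | 100 | 460518 | 729 |

SLAB: number of slabs of equal logarithmic length, $\lceil10^5L_1\rceil$.
OPT: number of steps of Algorithm 1, which is the least possible number of subproblems.

## References

1. Burlacu, R., Hager, L. and Hildebrand, R. (2026), Optimal Triangulations for Piecewise Linear Approximations of Non-Convex Variable Products, arXiv:2604.04026.
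2. Chandrasekaran, V. and Shah, P. (2016), Relative Entropy Relaxations for Signomial Optimization, *SIAM Journal on Optimization* **26**, 1147–1173.
3. Charnes, A. and Cooper, W. W. (1962), Programming with Linear Fractional Functionals, *Naval Research Logistics Quarterly* **9**, 181–186.
4. Depetrini, D. and Locatelli, M. (2011), Approximation of Linear Fractional-Multiplicative Problems, *Mathematical Programming* **128**, 437–443.
5. Deuschel, J.-D. and Zeitouni, O. (1995), Limiting Curves for I.I.D. Records, *Annals of Probability* **23**, 852–878.
6. Kaibel, V. and Weltge, S. (2015), Lower Bounds on the Sizes of Integer Programs without Additional Variables, *Mathematical Programming* **154**, 407–425.
7. Konno, H. and Yajima, Y. (1992), Minimizing and Maximizing the Product of Linear Fractional Functions, in *Recent Advances in Global Optimization*, Princeton University Press, 259–273.
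8. Kuno, T., Konno, H. and Yamamoto, Y. (1992), A Parametric Successive Underestimation Method for Convex Programming Problems with an Additional Convex Multiplicative Constraint, *Journal of the Operations Research Society of Japan* **35**, 290–299.
9. Lubin, M., Vielma, J. P. and Zadik, I. (2022), Mixed-Integer Convex Representability, *Mathematics of Operations Research* **47**, 720–749.
10. Magnanti, T. L. and Stratila, D. (2012), Separable Concave Optimization Approximately Equals Piecewise-Linear Optimization, arXiv:1201.3148.
11. Matoušek, J. and Valtr, P. (1999), On Visibility and Covering by Convex Sets, *Israel Journal of Mathematics* **113**, 341–379.
12. Mess, G. (2007), Lorentz Spacetimes of Constant Curvature, *Geometriae Dedicata* **126**, 3–45.
13. Mirsky, L. (1971), A Dual of Dilworth's Decomposition Theorem, *American Mathematical Monthly* **78**, 876–877.
14. Mittal, S. and Schulz, A. S. (2013), An FPTAS for Optimizing a Class of Low-Rank Functions over a Polytope, *Mathematical Programming* **141**, 103–120.
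15. Motwani, R., Raghunathan, A. and Saran, H. (1989), Perfect Graphs and Orthogonally Convex Covers, *SIAM Journal on Discrete Mathematics* **2**, 371–392.
16. Muñoz, G. and Serrano, F. (2022), Maximal Quadratic-Free Sets, *Mathematical Programming* **192**, 229–270.
17. Muu, Le D., Tam, B. T. and Schaible, S. (1995), Efficient Algorithms for Solving Certain Nonconvex Programs Dealing with the Product of Two Affine Fractional Functions, *Journal of Global Optimization* **6**, 179–191.
18. Sukharev, A. G. (1971), Optimal Strategies of the Search for an Extremum, *USSR Computational Mathematics and Mathematical Physics* **11**(4), 119–137.
19. Valentine, F. A. (1957), A Three Point Convexity Property, *Pacific Journal of Mathematics* **7**, 1227–1235.
20. Vavasis, S. A. (1992), Approximation Algorithms for Indefinite Quadratic Programming, *Mathematical Programming* **57**, 279–311.
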